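# Stability radii of multicriteria combinatorial minimin problems with random data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study combinatorial problems with a fixed number $n\ge2$ of minimin criteria, $m$ ground elements and independent random costs in $[0,1]$. For each of the five stability types, under the Pareto and lexicographic principles, we estimate the largest probability, over all families of trajectories, that the stability radius is below $\varepsilon$. For uniform costs and large $m$ this probability has order $\min\{1,\varepsilon\Lambda\}$, where $\Lambda=m(\ln m)^{(n-2)/2}$ for three Pareto radii and $\Lambda=m$ for the other seven radii. For arbitrary densities bounded by $\phi\in[2,m]$, these values become $m\phi\min\{m,(m\phi)^{(n-2)/4}\}$ and $m\phi$. The first of them is established up to a factor $\ln m$ when $n=3,4,5$. We also find the largest expected number of efficient vectors, asymptotically for uniform costs and up to a constant factor for bounded densities.

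**Keywords:** combinatorial optimization, minimin criteria, Pareto set, lexicographic set, stability radius, smoothed analysis.

## 1. Introduction

The costs in an optimization model are known to a limited number of digits. A computed set of optimal solutions can be trusted only if it does not depend on the digits that are missing. One would therefore like to know, before solving a problem, how accurate the data must be.

The quantitative branch of stability theory expresses the admissible error, called the stability radius, through the data and solutions of a given instance. This has been done for scalar problems (see, e.g., Sotskov et al., 1995; Chakravarti and Wagelmans, 1998) and for vector problems with bottleneck or linear criteria (Emelichev and Krichko, 2004; Emelichev and Podkopaev, 2010).

The qualitative branch asks when the radius is positive. For minimin criteria, Emelichev, Karelkina and Kuzmin (2012) answered this for five stability types and two principles of optimality. They noted that their conditions may be as difficult to check as the problem is to solve, and suggested looking at restricted classes of data. Their Corollary 11 needs no knowledge of the feasible set: the problem is stable in every sense if no row of the cost matrix contains a tie. The radius obtained by preserving the order in each row is, however, only of order $m^{-2}$ for $m$ uniform random costs.

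Guarantees for random data and arbitrary feasible sets are known for linear criteria. For one criterion they include the isolation lemma (Mulmuley et al., 1987), the winner gap estimates of Beier and Vöcking (2006) and the Gaussian stability radii of Friedlander (2026). For several criteria, smoothed analysis (Spielman and Teng, 2004) has concentrated on the number of Pareto optima (Moitra and O'Donnell, 2012; Brunsch and Röglin, 2015; see the survey by Röglin, 2020). Closest to the minimin setting are results on the maxima of independent points (Barndorff-Nielsen and Sobel, 1966; Bentley et al., 1978) and on the records of a perturbed sequence (Damerow et al., 2012). Both correspond to feasible solutions consisting of one element.

In this work we treat minimin problems with arbitrary feasible sets, a fixed number $n\ge2$ of criteria and independent costs in $[0,1]$. For large $m$, the worst-case probability that a radius is below $\varepsilon$ has order $\min\{1,\varepsilon\Lambda\}$, with $\Lambda$ as follows.

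| Costs | Pareto set, types $S_1,S_3,S_4$ | Pareto set, types $S_2,S_5$; lexicographic set, all types |
|---|---|---|
| uniform | $m(\ln m)^{(n-2)/2}$ | $m$ |
| densities at most $\phi$, $2\le\phi\le m$ | $m\phi\min\{m,(m\phi)^{(n-2)/4}\}$ | $m\phi$ |

The bounds match up to constant factors, except for a factor $\ln m$ in the lower left entry when $n=3,4,5$.

The left column follows a square-root law. Protecting the whole Pareto set, rather than one efficient solution, reduces the guaranteed radius by the square root of the largest expected number of efficient vectors for $n-1$ criteria, or by $m$ if that is smaller. We therefore determine this number first. We also show that Gaussian noise of fixed variance, added to any costs in $[0,1]$, produces a radius that is at least inverse polylogarithmic in $m$ with high probability.

The proofs use the random sampling argument of Clarkson and Shor (1989), the formula of Russo (1981) and the chain decomposition of de Bruijn et al. (1951).

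## 2. Basic definitions and notations

Let $N_m=\{1,\dots,m\}$, let $T$ be a family of at least two nonempty subsets of $N_m$ (trajectories), and let $A=[a_{ij}]\in\mathbf R^{n\times m}$, $n\ge2$. The criteria to be minimized are
$$f_i(t,A)=\min_{j\in t}a_{ij},\qquad i\in N_n,$$
and $f=(f_1,\dots,f_n)$. A vector $x$ *dominates* $x'$ if $x\le x'$ and $x\ne x'$. The Pareto set $P(A)$ consists of the trajectories whose vectors are not dominated by the vector of any trajectory. These trajectories and vectors are called *efficient*, and $Y(A)$ denotes the number of efficient vectors. The lexicographic set $L(A)\subseteq P(A)$ consists of the trajectories with the lexicographically smallest vector.

Let $\Omega(\varepsilon)$ be the set of matrices $A'$ with $\max|a'_{ij}|<\varepsilon$, and let $M\in\{P,L\}$. We use the stability types of Emelichev et al. (2012):

- $S_1$: $M(A+A')\subseteq M(A)$ for all $A'\in\Omega(\varepsilon)$;
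- $S_2$: $M(A+A')\cap M(A)\ne\emptyset$ for all $A'\in\Omega(\varepsilon)$;
- $S_3$: $M(A+A')\supseteq M(A)$ for all $A'\in\Omega(\varepsilon)$;
- $S_4$: $M(A+A')=M(A)$ for all $A'\in\Omega(\varepsilon)$;
- $S_5$: one trajectory belongs to $M(A+A')$ for all $A'\in\Omega(\varepsilon)$.

The radius $\rho_k^M(A)$ is the supremum of those $\varepsilon>0$ for which $S_k$ holds, and is zero if there are none. The problem is $S_k$-*stable* if this radius is positive.

**Remark 1.** For either principle, $\rho_4=\min\{\rho_1,\rho_3\}$ is the smallest of the five radii and $\rho_2$ is the largest. Moreover, $\rho_5^P\ge\rho_5^L$.

For $\phi\ge1$, a matrix is *$\phi$-random* if its entries are independent and have densities on $[0,1]$ bounded by $\phi$. The densities may differ from entry to entry. For $\phi=1$ all entries are uniform. We put
$$y_n=\sup\mathbf E\,Y(A),\qquad \pi_k^M(\varepsilon)=\sup\Pr\big(\rho_k^M(A)<\varepsilon\big),$$
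where the suprema are over all $T$ and all $\phi$-random distributions, with $m$ and $\phi$ given.

The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. The sign $\asymp$ means equality up to such factors. "Large $m$" means that $m$ exceeds a bound depending only on $n$. Null events, such as ties in a random matrix with continuous entries, are ignored.

It is convenient to replace trajectories by tuples of elements. Put
$$H_T=\bigcup_{t\in T}t^n\subseteq N_m^n,\qquad a(v)=(a_{1v_1},\dots,a_{nv_n}).$$
For any $H\subseteq N_m^n$ and any *shift* $s\in\mathbf R^n$, define
$$\Pi(v,s)=\prod_{i=1}^n\big(\{v_i\}\cup\{j:\ a_{ij}<a_{iv_i}+s_i\}\big),\qquad V(H,s)=\{v\in H:\ H\cap\Pi(v,s)=\{v\}\}.$$
The set $V(H,s)$ decreases as $s$ increases. A scalar shift means the same shift in every row. We use this notation for any number $d$ of rows, with $V(H,s)=H$ for $d=0$.

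**Property 1.** *Let no row of $A$ contain a tie. Then $Y(A)=|V(H_T,0)|$. If $V(H_T,-2\varepsilon)=V(H_T,2\varepsilon)$, then $\rho_4^P(A)\ge\varepsilon$.*

*Proof.* For any matrix, $f(t,A)\le a(v)$ for all $v\in t^n$, with equality for some $v$. Hence the efficient vectors are exactly the nondominated vectors among $a(v)$, $v\in H_T$, and $t$ is efficient exactly when $t^n$ contains a nondominated tuple. Without ties, different tuples have different vectors, and $u\in\Pi(v,0)$ means $a(u)\le a(v)$. This gives the first statement.

Now let $A'\in\Omega(\varepsilon)$. If $v\in V(H_T,2\varepsilon)$, then every other $u\in H_T$ has $a_{iu_i}\ge a_{iv_i}+2\varepsilon$ in some row, so $v$ is nondominated for $A+A'$. If $v\in H_T\setminus V(H_T,-2\varepsilon)$, then some other $u\in H_T$ has, in every row, either $u_i=v_i$ or $a_{iu_i}<a_{iv_i}-2\varepsilon$. This $u$ dominates $v$ for $A+A'$. Under the hypothesis, the nondominated tuples therefore do not depend on $A'$. ∎

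Next, single out one row $i$. Write a tuple as $(w,j)$, where $j$ is its $i$-th coordinate, and a shift as $(s',s_i)$. For fixed $s'$ put
$$H_j=\{w:(w,j)\in H\},\qquad H_S=\bigcup_{j\in S}H_j,\qquad W(w)=\{j:\ H_j\cap\Pi(w,s')\ne\emptyset\}.$$
Call $(w,j)$ a *candidate* if $w\in V(H_j,s')$. In that case $j\in W(w)$. Neither the candidates nor the sets $W(w)$ depend on row $i$.

**Property 2.** *(a) A tuple $(w,j)$ belongs to $V(H,(s',s_i))$ if and only if it is a candidate and $a_{ij}+s_i\le a_{il}$ for all $l\in W(w)\setminus\{j\}$.*

*(b) For every $S\subseteq N_m$, at most $|V(H_S,s')|$ candidates $(w,j)$ satisfy $W(w)\cap S=\{j\}$.*

*Proof.* In (a), being a candidate means that the box of $(w,j)$ contains no other tuple of $H$ with $i$-th coordinate $j$. The inequalities mean that it contains none with a different $i$-th coordinate.

A candidate as in (b) satisfies $H_S\cap\Pi(w,s')=\{w\}$. Thus $w\in V(H_S,s')$, and $w$ determines $j$. ∎

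When row $i$ is singled out, $p_j$ and $F_j$ denote the density and the distribution function of $a_{ij}$, and
$$S(x)=\{j:\ a_{ij}<x\}.$$
Let $\beta_d(\delta)$ be the supremum of $\mathbf E|V(H,-\delta)|$ over all $H\subseteq N_m^d$ and all $\phi$-random $d\times m$ matrices. Put
$$\lambda=\begin{cases}1+\ln m,&\phi=1,\\ 2\sqrt{m\phi},&\phi>1.\end{cases}$$

**Property 3.** *Let $d\in N_n$. Then $\beta_d(0)\le\lambda^{d-1}$. If $0\le\delta\le1/(2nm\phi)$, then $\beta_d(\delta)\le2\lambda^{d-1}$.*

*Proof.* Clearly $\beta_1(0)=1$. Let $d\ge2$ and $\beta=\beta_{d-1}(0)$. Single out a row and take $s'=0$. Let $u_j(x)$ be the expected number of candidates $(w,j)$ with $W(w)\cap(S(x)\cup\{j\})=\{j\}$. This condition does not involve $a_{ij}$. Applying Property 2(a), and then Property 2(b) to $S(x)\cup\{j\}$ and to $S(x)$, we obtain
$$\mathbf E|V(H,0)|=\sum_j\int p_ju_j\,dx,\qquad u_j\le\beta,\qquad\sum_jF_ju_j\le\beta.\tag{1}$$

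For $\phi=1$, the expectation is at most $\beta\int_0^1\min\{m,1/x\}\,dx=\lambda\beta$.

For $\phi>1$, put $\theta=\sqrt{\phi/m}$. The parts of the integrals where $F_j\le\theta$ contribute at most $m\theta\beta$. Elsewhere $p_j\le\phi F_j/\theta$, so the rest contributes at most $\phi\beta/\theta$. The total is again at most $\lambda\beta$, and the first statement follows by induction.

Now change the shift from $0$ to $-\delta$ one row at a time. By Property 2(a), a tuple added at step $i$ is a candidate $(w,j)$ for which $a_{ij}$ lies in an interval of length $\delta$ determined by the other entries. The expected number of candidates is at most $m\beta_{d-1}(\delta)$. Therefore
$$\beta_d(\delta)\le\beta_d(0)+dm\phi\delta\,\beta_{d-1}(\delta)\le\lambda^{d-1}+\tfrac12\beta_{d-1}(\delta).$$
Since $\beta_0(\delta)=1$ and $\lambda\ge1$, induction completes the proof. ∎

For the lower bounds, suppose that $A$ is $\phi$-random and that the entries $a_{nj}$, $j\in Z\subseteq N_m$, are uniform on $[0,1/\phi]$. Let $e_1,e_2,\dots$ list $Z$ in increasing order of these entries. The *$r$-th gap* is $a_{ne_{r+1}}-a_{ne_r}$, and $A^{(r)}$ is obtained from $A$ by exchanging these two entries. The family $T$ may be random, independently of $A$.

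**Property 4.** *Let $1\le R<|Z|$. Suppose that for each $r\in N_R$ there is an event $\mathcal G_r$ of probability at least $c$ on which $P(A^{(r)})\not\subseteq P(A)$. Suppose also that $\mathcal G_r$ is determined by $T$, the list $e_1,e_2,\dots$ and the entries other than $a_{nj}$, $j\in Z$. Then*
$$\pi_k^P(\varepsilon)\ge c\,\big(1-e^{-R|Z|\phi\varepsilon}\big),\qquad k\in\{1,3,4\}.$$

*Proof.* Let $r$ be the index of the smallest of the first $R$ gaps. By the standard formula for uniform spacings, this gap is at least $\varepsilon$ with probability
$$\max\{0,1-R\phi\varepsilon\}^{|Z|}\le e^{-R|Z|\phi\varepsilon}.$$
The sorted values are independent of everything that determines $\mathcal G_1,\dots,\mathcal G_R$. Hence, with at least the stated probability, $A^{(r)}-A\in\Omega(\varepsilon)$ and $P(A^{(r)})\not\subseteq P(A)$. Then $\rho_4^P\le\rho_1^P<\varepsilon$.

With this choice of $r$, the map $A\mapsto A^{(r)}$ is a measure-preserving involution. Interchanging the two matrices gives the same bound for $\rho_3^P$. Finally, some realization of $T$ does at least as well as the average. ∎

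We shall also use the elementary fact that a random variable $X\in[0,1]$ with $\mathbf EX\ge c$ satisfies
$$\Pr(X\ge c/2)\ge c/2.\tag{2}$$

## 3. The number of efficient vectors

Let $\gamma_n$ be the density at $n/2$ of a sum of $n$ independent uniform variables on $[0,1]$:
$$\gamma_n=\frac1{(n-1)!}\sum_{0\le j\le n/2}(-1)^j\binom nj\Big(\frac n2-j\Big)^{n-1}.$$

**Theorem 1.** *(a) If $\phi=1$, then $y_n=(\gamma_n+o(1))(\ln m)^{n-1}$ as $m\to\infty$.*

*(b) If $2\le\phi\le m$ and $m$ is large, then $y_n\asymp(m\phi)^{(n-1)/2}$.*

The largest antichain in a product of $n$ chains of length $K$ has $(\gamma_n+o(1))K^{n-1}$ elements. Statement (a) is thus a theorem of Sperner type, in which a randomly ordered row behaves like a chain of length $\ln m$.

*Proof. (a) Upper bound.* Let $H=H_T$. For $x\in(0,1]^n$ consider the set
$$H\cap\prod_{i=1}^n\{j:\ a_{ij}<x_i\}.$$
Let $G(x)$ be the probability that it is nonempty, and $q(x)$ the probability that it has exactly one element. Both are polynomials in $x$.

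This set equals $\{v\}$ with probability $x_1\cdots x_n\Pr\big(v\in V(H,0)\mid a(v)=x\big)$. Summing over $v\in H$, we see that the expected number of efficient vectors in any region is the integral of $q(x)/(x_1\cdots x_n)$ over that region.

By Russo's formula, $x_i\,\partial G/\partial x_i$ is the expected number of elements of $\{j:a_{ij}<x_i\}$ whose removal from this factor turns a nonempty intersection into an empty one. Such an element exists whenever the intersection is a single tuple. Hence, in the variables $z_i=\ln(mx_i)$,
$$\partial G/\partial z_i\ge q,\qquad i\in N_n.\tag{3}$$
Put $\ell=\ln m$. The expected number of efficient vectors in $[1/m,1]^n$ is $\int_{[0,\ell]^n}q\,dz$.

By de Bruijn et al. (1951), the grid $\{0,\dots,K-1\}^n$ can be partitioned into chains in which each step raises one coordinate by $1$, with as many chains as there are points in the middle level. That number is $(\gamma_n+o(1))K^{n-1}$. Scale the grid by $h=\ell/K$ and let $K\to\infty$, with $m$ and $H$ fixed.

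For consecutive points $z,z'$ of a chain, (3) gives $hq(z)\le G(z')-G(z)+O(h^2)$. A chain has at most $nK$ points and $0\le G\le1$, so the sum of $hq$ along it is at most $1+O(h)$. Summing over the chains and passing to the Riemann integral, we get
$$\int_{[0,\ell]^n}q\,dz\le\gamma_n\ell^{n-1}.$$

By (1), the expected number of efficient vectors whose $i$-th coordinate is below $1/m$ is at most $\lambda^{n-2}$. Thus
$$y_n\le\gamma_n(\ln m)^{n-1}+n(1+\ln m)^{n-2}.$$

*(a) Lower bound.* Put $k=\lceil\ln m\rceil$ and $N=\lceil m^{n/2}\rceil$. Form trajectories $t_1,\dots,t_N$ independently, each from $k$ independent uniform draws from $N_m$. Then $Y(A)$ is at least the number of indices $r$ such that no $r'\ne r$ has $f(t_{r'},A)\le f(t_r,A)$.

Restrict attention to the event that $|t_1|=k$ and that the row minima of $t_1$ are attained at different elements $v_1,\dots,v_n$. The density of $x=f(t_1,A)$ restricted to this event is
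$$\Pr(|t_1|=k)\,k(k-1)\cdots(k-n+1)\prod_i(1-x_i)^{k-1},$$
which is $(1-o(1))k^n$ uniformly on $[0,k^{-2}]^n$.

Condition on $t_1$ and its columns. The inequality $f(t_2,A)\le x$ requires an assignment of a draw to each row $i$ such that the drawn element costs at most $x_i$ in that row. There are $k^n$ assignments.

Suppose one draw is assigned to a nonempty set $I$ of rows. An element outside $t_1$ satisfies the requirement with probability $\prod_{i\in I}x_i$. An element of $t_1$ satisfies it only if $I=\{i\}$ and the element is $v_i$. So this draw succeeds with probability at most $\prod_{i\in I}(x_i+1/m)$. Different draws involve different rows and succeed independently. Therefore
$$\Pr\big(f(t_2,A)\le x\big)\le k^n\prod_i(x_i+1/m).$$

Given $A$ and $t_1$, the remaining trajectories are independent. Applying Jensen's inequality and substituting $\xi_i=x_i+1/m$, we obtain
$$\mathbf EY(A)\ge(1-o(1))\int_{[1/m,\,k^{-2}]^n}Nk^n\big(1-k^n\xi_1\cdots\xi_n\big)^Nd\xi.$$

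Put $\xi_i=e^{-z_i}$ and $u=\sum z_i-\ln(Nk^n)$. The integrand becomes $e^{-u}(1-e^{-u}/N)^N$ on the cube $[2\ln k,\ln m]^n$. Since $\ln(Nk^n)=(n/2+o(1))\ln m$, the image of Lebesgue measure on this cube under $z\mapsto u$ has density $(\gamma_n+o(1))(\ln m)^{n-1}$, uniformly for bounded $u$. The lower bound now follows from
$$\int_{-\infty}^{\infty}e^{-u}\exp(-e^{-u})\,du=1.$$

*(b)* The upper bound follows from Properties 1 and 3.

For the lower bound, put $K=\lfloor\sqrt{m\phi}/(2n)\rfloor\le m/(2n)$. Choose disjoint blocks $E_{ir}\subseteq N_m$, $i\in N_n$, $r\in N_K$, each of size $\lfloor m/(nK)\rfloor\ge m/(2nK)$. Choose disjoint intervals $I_1<\dots<I_K$ in $[0,1/2)$, each of length $\min\{1/\phi,1/(2K)\}$.

For $j\in E_{ir}$, let $a_{ij}$ have density $\phi$ on $I_r$, with its remaining mass spread uniformly over $[1/2,1]$. Let all other entries be uniform on $[1/2,1]$. This matrix is $\phi$-random because $\phi\ge2$.

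Call $E_{ir}$ *active* if one of its entries in row $i$ falls in $I_r$. The expected number of such entries is at least $\min\{1,m\phi/(4nK^2)\}=1$. Hence the blocks are active independently, each with probability at least $1-1/e>1/2$.

Let $U\subseteq N_K^n$ be a largest set of vectors with the same coordinate sum, so that $|U|\ge K^{n-1}/n$. Take the trajectories $t_w=\bigcup_iE_{iw_i}$, $w\in U$. If all blocks of $t_w$ are active, then $f_i(t_w,A)\in I_{w_i}$ for every $i$. Any other $w'\in U$ has $w'_i>w_i$ for some $i$, and then $f_i(t_{w'},A)>f_i(t_w,A)$. So $t_w$ has an efficient vector of its own, and $\mathbf EY(A)\ge2^{-n}K^{n-1}/n$. ∎

## 4. The problem with the Pareto principle of optimality

A union bound over the tuples that may enter or leave the nondominated set is wasteful, because one near tie can affect many tuples. We count pairs of elements instead. This is the source of the square root.

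**Property 5.** *Let $A$ be $\phi$-random and $\delta=2\varepsilon\le1/(2nm\phi)$. Then $\Pr(\rho_4^P(A)<\varepsilon)\le J_1+\dots+J_n$, where, in the notation for row $i$,*
$$J_i=\sum_{j\ne l}\int p_j(x)\Delta_l(x)g_{jl}(x)\,dx,\qquad\Delta_l(x)=F_l(x+\delta)-F_l(x),$$
*for some functions $g_{jl}$ that satisfy, for all $x$,*
$$0\le g_{jl}\le1,\qquad\sum_{j\ne l}F_jF_l\,g_{jl}\le16\lambda^{n-2}.\tag{4}$$

*Proof.* Change the shift from $-\delta$ to $\delta$ one row at a time. By Property 1, it suffices to bound the probability that $V(H_T,\cdot)$ changes at step $i$. During this step the shift $s'\in\{-\delta,\delta\}^{n-1}$ is fixed.

By Property 2(a), a change requires a candidate $(w,j)$ such that the cheapest element $l$ of $W(w)\setminus\{j\}$ in row $i$ satisfies
$$|a_{ij}-a_{il}|\le\delta.\tag{5}$$

For $j\ne l$, let $\Gamma_{jl}(x)$ be the event that some candidate $(w,j)$ or $(w,l)$ has
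$$W(w)\cap\big(S(x)\cup\{j,l\}\big)=\{j,l\},$$
and let $g_{jl}(x)$ be its probability. This event is symmetric in $j,l$ and does not involve $a_{ij}$ or $a_{il}$. In the situation of (5) it holds at $x=\min\{a_{ij},a_{il}\}$. A union bound over ordered pairs, with the cheaper element first, shows that a change has probability at most $J_i$.

It remains to prove (4). Fix $x$, and let $X$ be the number of candidates $(w,j)$ with $j\in S(x)$ and $|W(w)\cap S(x)|=2$. The sum in (4) is the expected number of ordered pairs $j,l\in S(x)$ for which $\Gamma_{jl}(x)$ holds. It is therefore at most $2\mathbf EX$.

Form $S$ by keeping each element of $S(x)$ independently with probability $1/2$. Each candidate counted by $X$ satisfies $W(w)\cap S=\{j\}$ with probability $1/4$. The set $S$ is independent of the other rows, and $s'\ge-\delta$. Properties 2(b) and 3 give
$$\tfrac14\mathbf EX\le\beta_{n-1}(\delta)\le2\lambda^{n-2},$$
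which proves (4). ∎

**Theorem 2.** *Let $\phi=1$, $k\in\{1,3,4\}$ and $\varepsilon>0$. Then*
$$\pi_k^P(\varepsilon)\le16n\,\varepsilon\,m(1+\ln m)^{(n-2)/2}.\tag{6}$$
*For large $m$,*
$$\pi_k^P(\varepsilon)\asymp\min\big\{1,\ \varepsilon m(\ln m)^{(n-2)/2}\big\}.$$

Thus, whatever the family $T$, uniform costs are unlikely to give a radius much smaller than $m^{-1}(\ln m)^{-(n-2)/2}$. The proof shows that this order already occurs when the trajectories are the edges of a graph.

*Proof. Upper bound.* If $4nm\varepsilon>1$, then (6) is trivial. Otherwise Property 5 applies. On $[0,1]$ we have $p_j=1$, $\Delta_l\le2\varepsilon$ and $F_j(x)=x$. By (4),
$$J_i\le2\varepsilon\int_0^\infty\min\{m^2,\ 16\lambda^{n-2}x^{-2}\}\,dx=16\,\varepsilon m\lambda^{(n-2)/2}.$$
Together with Remark 1, this proves (6).

*Lower bound.* Put $d=\lfloor\sqrt m\rfloor$. Let $T$ be the edge set of the graph on $N_m$ that joins $j$ to $j\pm1,\dots,j\pm d$ modulo $m$. We verify the hypothesis of Property 4 with
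$$Z=N_m,\qquad R=\lceil(\ln m)^{(n-2)/2}\rceil.$$

Put $\tau=m^{-1/(4n)}$. With probability $1-O(R^2d/m+R\tau)=1-o(1)$, the closed neighborhoods of $e_1,\dots,e_{R+1}$ are pairwise disjoint and
$$a_{ie_s}>\tau\quad\text{for all } i<n,\ s\le R+1.\tag{7}$$
Condition on the list $e_1,e_2,\dots$ and on the entries in (7), assuming both properties.

Fix $r\le R$. The elements $e_1,\dots,e_{r+1}$ have $N=2d(r+1)$ neighbors. To a neighbor $j$ of $e_s$ assign the point $x^j=(a_{1j},\dots,a_{n-1,j})$ and the color $s$. These points are independent and uniform in $[0,1]^{n-1}$.

Let $\nu=\lceil\log_4N\rceil$. A *corner* is a vector $z\in(0,\tau]^{n-1}$ whose coordinates are integer powers of $4$ with product $4^{-\nu}$. We have $\nu=(\frac12+o(1))\log_4m$ and $(n-1)\log_4(1/\tau)\le\frac14\log_4m$. Hence the number of corners has order $(\ln m)^{n-2}\asymp R^2$.

Call a corner $z$ *clean* if the box $[0,z]$ contains exactly two of the points: a lower point in $\prod_i(z_i/4,z_i/2]$ and an upper point in $\prod_i(3z_i/4,z_i]$. Since $1/(4N)<4^{-\nu}\le1/N$, a corner is clean with probability
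$$N(N-1)\,4^{2(1-n-\nu)}(1-4^{-\nu})^{N-2}\ge c.$$
By (2), with probability at least $c$ there are at least $cR^2$ clean corners. Their pairs of points are disjoint, because the boxes $\prod_i(z_i/4,z_i]$ are disjoint.

Given the unordered set of points, the coloring is uniform among those with $2d$ points of each color. Reveal the colors of the clean pairs one by one. Only $O(R^2)=o(d)$ points are revealed. So each pair has lower color $r$ and upper color $r+1$ with conditional probability at least $(d/N)^2\ge1/(16R^2)$. Let $\mathcal G_r$ be the event that the two properties assumed above hold and some clean pair has these colors. We have shown that $\Pr(\mathcal G_r)\ge c$.

On $\mathcal G_r$, let $x^j$ and $x^l$ be the lower and upper points of such a pair, with corner $z$. Put $t'=\{e_r,j\}$ and $t=\{e_{r+1},l\}$. Then
$$f(t',A)=(x^j,a_{ne_r}),\qquad f(t,A)=(x^l,a_{ne_{r+1}}),$$
so $t\notin P(A)$.

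A trajectory that dominates $t$ for $A^{(r)}$ must contain one of $e_1,\dots,e_{r+1}$. By (7), the point of its other endpoint must lie in $[0,z]$. Only $t'$ qualifies, but $f_n(t',A^{(r)})>f_n(t,A^{(r)})$. Hence $t\in P(A^{(r)})$, and Property 4 gives the lower bound. ∎

**Theorem 3.** *Let $2\le\phi\le m$, $k\in\{1,3,4\}$, $\varepsilon>0$, and*
$$\Lambda=m\phi\min\{m,\ (m\phi)^{(n-2)/4}\}.$$
*For large $m$,*
$$c\min\{1,\varepsilon\Lambda\}\le\pi_k^P(\varepsilon)\le C\varepsilon\Lambda\ln m.$$
*If $n=2$ or $n\ge6$, the factor $\ln m$ can be omitted.*

This theorem allows the distribution of every cost to be chosen against us, together with $T$. Only independence and the bound on the densities are required.

*Proof. Upper bound.* If any two entries in the same row differ by more than $2\varepsilon$, then $\rho_4^P(A)\ge\varepsilon$. Hence
$$\pi_k^P(\varepsilon)\le2nm^2\phi\varepsilon.\tag{8}$$
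This settles the case $\Lambda=m^2\phi$, which includes every $n\ge6$. In the remaining cases we may assume $\delta=2\varepsilon\le1/(2nm\phi)$, since otherwise the bound is trivial.

For $n=2$, each step in the proof of Property 5 has at most $2m$ candidates in expectation. Each satisfies (5) with probability at most $2\phi\delta$. Thus $\pi_k^P(\varepsilon)\le16m\phi\varepsilon$.

For general $n$, we estimate $J_i$ over three regions. Choose $x_j$ with $F_j(x_j)=1/m$, and note that $\Delta_l\le\phi\delta\le1/m$.

*Case 1: $x<x_j$.* This region contributes at most $m^2\cdot(1/m)\cdot\phi\delta=m\phi\delta$.

*Case 2: $x<x_l$.* We have
$$\int_{-\infty}^{x_l}\Delta_l\,dx=\int_{x_l}^{x_l+\delta}F_l\,dx\le\frac{2\delta}m.$$
Since $p_j\le\phi$, this region contributes at most $2m\phi\delta$.

*Case 3: $x\ge x_j$ and $x\ge x_l$.* First,
$$\int_{x_j}^\infty\frac{p_j^2}{F_j}\,dx\le\phi\int_{x_j}^\infty\frac{p_j}{F_j}\,dx=\phi\ln m.\tag{9}$$
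For $x\ge x_l$ we have $\Delta_l/F_l\le1$, so $\Delta_l/F_l\le2\ln(1+\Delta_l/F_l)$. Therefore
$$\int_{x_l}^\infty\frac{\Delta_l^2}{F_l}\,dx\le2\phi\delta\int_{x_l}^\infty\big(\ln F_l(x+\delta)-\ln F_l(x)\big)dx\le2\phi\delta^2\ln m.\tag{10}$$
At each $x$, restrict all sums to the indices with $x_j\le x$ and $x_l\le x$. The Cauchy–Schwarz inequality and both parts of (4) give
$$\sum_{j\ne l}p_j\Delta_lg_{jl}\le4\lambda^{(n-2)/2}\Big(\sum_j\frac{p_j^2}{F_j}\Big)^{1/2}\Big(\sum_l\frac{\Delta_l^2}{F_l}\Big)^{1/2}.$$
Integrate and apply the Cauchy–Schwarz inequality in $x$. By (9) and (10), this region contributes at most $4\sqrt2\,m\phi\delta\lambda^{(n-2)/2}\ln m$.

Adding the three contributions and summing over the rows, we obtain
$$\pi_k^P(\varepsilon)\le12n\,\varepsilon\,m\phi\,(4m\phi)^{(n-2)/4}(1+\ln m).$$

*Lower bound.* In rows $1,\dots,n-1$, use the blocks and distributions from the proof of Theorem 1(b). Let $Z$ consist of the elements outside these blocks, so that $|Z|\ge m/n$. In row $n$, let the entries of $Z$ be uniform on $[0,1/\phi]$ and the others uniform on $[1/2,1]$. Put
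$$R=\min\{|Z|-1,\ \lceil(m\phi)^{(n-2)/4}\rceil\}.$$

Let $U\subseteq N_K^{n-1}$ be a largest set of vectors with the same coordinate sum. Then $|U|\ge K^{n-2}/n\ge cR^2$. Independently for each $w\in U$, form $Z_w\subseteq Z$ by including each element independently with probability $1/(2R)$. Let $T$ consist of the trajectories
$$t_{w,j}=E_{1w_1}\cup\dots\cup E_{n-1,w_{n-1}}\cup\{j\},\qquad w\in U,\ j\in Z_w.$$

Call $w$ active if all its $n-1$ blocks are active. For active $w$, the trajectories $t_{w,j}$ have the same values of the first $n-1$ criteria. As in Theorem 1(b), none of them is dominated by a trajectory with $w'\ne w$. Hence $t_{w,j}$ is efficient exactly when $j$ is the cheapest element of $Z_w$ in row $n$.

For $r\le R$, let $\mathcal G_r$ be the event that some active $w$ satisfies
$$Z_w\cap\{e_1,\dots,e_{r+1}\}=\{e_r,e_{r+1}\}.$$
On this event $t_{w,e_{r+1}}\in P(A^{(r)})\setminus P(A)$.

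By (2), with probability at least $c$ there are at least $cR^2$ active vectors. Given $A$, they satisfy the displayed equality independently, each with probability at least
$$(2R)^{-2}\big(1-1/(2R)\big)^R\ge1/(8R^2).$$
Thus $\Pr(\mathcal G_r)\ge c$. Since $R|Z|\phi\ge c\Lambda$, Property 4 completes the proof. ∎

The lower bounds above use densities with sharp edges. For Gaussian errors the dependence on $m$ is much weaker.

**Theorem 4.** *Let $A$ be obtained from an arbitrary $A^0\in[0,1]^{n\times m}$ by adding independent normal errors with mean $0$ and variance $\sigma^2>0$. Put*
$$\kappa=\sqrt{2\ln m},\qquad\mu=1+(1+\kappa)(2\kappa+1/\sigma).$$
*Then, for every $T$ and $\varepsilon>0$,*
$$\mathbf EY(A)\le\mu^{n-1},\qquad\Pr\big(\rho_4^P(A)<\varepsilon\big)\le12n\kappa\mu^{n-1}\varepsilon/\sigma.$$

For fixed $n$ and $\sigma$, all five Pareto radii are therefore unlikely to be much smaller than $(\ln m)^{1/2-n}$, however unstable the problem with matrix $A^0$ may be.

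*Proof.* Relations (1) use only independence. They remain valid when $\beta$ is the corresponding supremum over Gaussian matrices of the present kind.

The region $|x-a^0_{ij}|>\kappa\sigma$ has $p_j$-mass at most $1/m$, so these regions together contribute at most $\beta$. Elsewhere $p_j/F_j\le(1+\kappa)/\sigma$ by the usual bound on the Mills ratio, and $x\in[-\kappa\sigma,1+\kappa\sigma]$. The expectation in (1) is thus at most $\mu\beta$. Induction gives the first inequality.

Put $q_v(s)=\Pr(v\in V(H_T,-s))$ and $\Psi(s)=\sum_vq_v(s)$. The event $v\in V(H_T,-s)$ is the event $v\in V(H_T,0)$ for the matrix in which the $n$ entries $a_{iv_i}$ are decreased by $s$. So $q_v(s)$ is the measure of a fixed set under a Gaussian law whose mean moves with speed $\sqrt n$.

Differentiating the density, and writing $\xi$ for a standard normal variable, we get
$$|q_v'(s)|\le\frac{\sqrt n}\sigma\Big(\kappa\sqrt n\,q_v(s)+\mathbf E\big[|\xi|\,\mathbf 1_{\{|\xi|>\kappa\sqrt n\}}\big]\Big)\le\frac{n\kappa}\sigma\big(q_v(s)+m^{-n}\big).$$
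Hence $|\Psi'|\le\alpha(\Psi+1)$, where $\alpha=n\kappa/\sigma$.

If $2\alpha\varepsilon>1$, the second inequality is trivial. Otherwise Property 1 gives
$$\Pr(\rho_4^P<\varepsilon)\le\Psi(2\varepsilon)-\Psi(-2\varepsilon)\le(\Psi(0)+1)\big(e^{2\alpha\varepsilon}-e^{-2\alpha\varepsilon}\big)\le12\mu^{n-1}\alpha\varepsilon.\qquad∎$$

## 5. The problem with the lexicographic principle of optimality

The remaining seven radii are governed by a single greedy selection. The upper bound below is the isolation argument of Mulmuley et al. (1987), applied row by row.

**Theorem 5.** *Let $\phi\ge1$ and $\varepsilon>0$. Suppose that either $M=L$ and $k\in N_5$, or $M=P$ and $k\in\{2,5\}$. Then $\pi_k^M(\varepsilon)\le2nm\phi\varepsilon$. For large $m$,*
$$\pi_k^M(\varepsilon)\asymp\min\{1,m\phi\varepsilon\}.$$

For these types the number of criteria affects only the constant factor.

*Proof. Upper bound.* By Remark 1, it suffices to treat $\rho_4^L$. Put $T_0=T$. For $i\in N_n$, let $W_i$ be the union of the trajectories in $T_{i-1}$, let $v_i$ be its cheapest element in row $i$, and put $T_i=\{t\in T_{i-1}:v_i\in t\}$. Then $L(A)=T_n$.

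Suppose that, for every $i$, each other element of $W_i$ costs at least $a_{iv_i}+2\varepsilon$ in row $i$. Then every perturbation in $\Omega(\varepsilon)$ produces the same sets $T_i$.

If this condition fails in row $i$, then some $j\in W_i$ has $a_{ij}$ less than $2\varepsilon$ below $\min\{a_{il}:l\in W_i\setminus\{j\}\}$. The set $W_i$ depends only on earlier rows, so this has probability at most $2m\phi\varepsilon$. Summing over the rows gives the bound.

*Lower bound.* Let $T$ consist of all $n$-element subsets of $N_m$, and let all entries be uniform on $[0,1/\phi]$. With probability $1-o(1)$, the row minimizers $v_1,\dots,v_n$ and the second cheapest element $v'$ of row $n$ are all different. Then $\{v_1,\dots,v_n\}$ is the only member of both $P(A)$ and $L(A)$.

Exchanging the two smallest entries of row $n$ replaces this trajectory by $\{v_1,\dots,v_{n-1},v'\}$. So every radius is at most the gap between these entries. This gap is independent of the orders of the rows and is below $\varepsilon$ with probability at least $1-e^{-m\phi\varepsilon}$. ∎

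## 6. Corollaries

With $y_1=1$, Theorems 1–3 combine into one statement.

**Corollary 1 (square-root law).** *Let $\phi=1$ or $2\le\phi\le m$, let $k\in\{1,3,4\}$, and let $m$ be large. Then*
$$\pi_k^P(\varepsilon)\asymp\min\Big\{1,\ \varepsilon m\phi\min\{m,\sqrt{y_{n-1}}\}\Big\},$$
*except that the upper bound carries an additional factor $\ln m$ when $\phi\ge2$ and $n\in\{3,4,5\}$.*

The next statement follows directly from Theorem 3.

**Corollary 2.** *Fix $\phi\ge2$ and $k\in\{1,3,4\}$. As $m\to\infty$, we have $\pi_k^P(m^{-\alpha})\to0$ if and only if*
$$\alpha>\min\{2,\ (n+2)/4\}.$$

The critical exponents for $n=2,3,4,5$ are $1$, $5/4$, $3/2$ and $7/4$. From six criteria on, the exponent is $2$, as for preserving the entire order of every row.

Finally, we obtain the threshold for qualitative stability with integer data, where ties occur with positive probability.

**Corollary 3.** *Let the entries of $\hat A$ be independent and uniform on $\{1,\dots,Q\}$, where $Q\ge m$ and $m$ is large. For $k\in\{1,4\}$, the largest probability over all $T$ that the Pareto problem is not $S_k$-stable has order*
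$$\min\big\{1,\ m(\ln m)^{(n-2)/2}/Q\big\}.$$

By comparison, the rows are free of ties with high probability only when $Q/m^2\to\infty$.

*Proof.* Write $\hat A=\lceil QA\rceil$ entrywise, with $A$ uniform. If $\rho_4^P(A)\ge1/Q$, then $\hat A/Q$ lies in an open ball on which the Pareto set is constant. So the upper bound follows from (6).

For the lower bound, use $T$, $R$ and $\mathcal G_r$ from the proof of Theorem 2. Let $r$ index the smallest of the first $R$ gaps, and put $\zeta=1-(a_{ne_m}-a_{ne_1})$. Then
$$\Pr(\zeta\ge1/m)\ge(1-1/m)^m\ge1/4.$$

Given $\zeta$, the gaps are the spacings of $m-2$ uniform points in an interval of length at most $1$. Hence the $r$-th gap is below $1/(2Q)$ with probability at least $1-e^{-(m-2)R/(2Q)}$.

Given all the gaps, $a_{ne_r}$ is uniform on an interval of length $\zeta$. If $\zeta\ge1/m\ge1/Q$, it lies in the lower half of a rounding cell with probability at least $1/4$. When all three events occur, $\lceil QA^{(r)}\rceil=\hat A$. These events depend only on the sorted values of row $n$. Thus, with probability at least $c\min\{1,mR/Q\}$, both this equality and $\mathcal G_r$ hold.

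The first coordinates of the two points of a clean pair differ by at least $4^{-\nu-1}>1/Q$. So $t'$ still dominates $t$ for $\hat A$. On the other hand, for every $\eta>0$ the matrix $\hat A+\eta A^{(r)}$ orders each row as $A^{(r)}$ does, and hence makes $t$ efficient. The problem is therefore neither $S_1$- nor $S_4$-stable. ∎

## 7. Examples

**Example 1.** Let $T$ consist of all singletons, and let $\phi=1$. Then $Y(A)$ is the number of minima among $m$ independent uniform points. Its expectation is asymptotic to $(\ln m)^{n-1}/(n-1)!$ (Barndorff-Nielsen and Sobel, 1966). Since $\gamma_2=1$, this family is asymptotically extremal for two criteria. It is not extremal for three or four, where $\gamma_3=3/4>1/2$ and $\gamma_4=2/3>1/6$.

**Example 2.** Let $T=\{\{1\},\{2\},\{3\}\}$ and
$$A=\begin{pmatrix}9&0&10\\0&9&10\end{pmatrix}.$$
The trajectory $\{3\}$ is dominated by both others. It becomes efficient by overtaking $\{1\}$ in the first row and $\{2\}$ in the second, so $\rho_1^P(A)=1/2$. If only one row may be perturbed, a perturbation of size greater than $5$ is needed. It is therefore not enough to examine each row with the others held fixed. The shifts $s'$ in Property 5 account for such simultaneous changes.

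**Example 3.** Let $n=3$, $m=10^6$ and $\phi=1$. By (6), for every family $T$, with probability at least $0.99$ the Pareto set survives all perturbations smaller than $5\cdot10^{-11}$. At the same confidence level, the estimate (8), which preserves the order of every row, guarantees less than $2\cdot10^{-15}$.

## 8. Conclusions

For a fixed number of minimin criteria and independent random costs, the accuracy needed for each stability type can be prescribed without solving the problem or inspecting its feasible set. The ten radii fall into two groups. Seven have worst-case order $1/(m\phi)$. The three that control the whole Pareto set obey the square-root law of Corollary 1.

Several questions remain open. We do not know whether the logarithm in Theorem 3 is necessary for $n=3,4,5$, and we have not proved a bound matching Theorem 4. The lower bounds concern the worst family $T$, so paths, assignments or spanning trees may admit larger radii. Bottleneck criteria are not covered, because the reduction to $n$-tuples in Property 1 does not apply to them.
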